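\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Almost time-universal compression of arbitrary sequences and the exact cost of limited time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long file over a finite alphabet $A$ is to be encoded by one compressor from a given family, and there is time for only $1+\delta$ passes over it. Ryabko showed that the best asymptotic rate can be attained for every $\delta>0$ if the family is finite and the rate of each compressor converges. We remove both assumptions and determine what this costs.

For any countable family with a common bound on the time per letter, and any individual sequence, a deterministic code making $1+o(1)$ passes attains the best upper rate outside a set of file lengths of logarithmic density zero. Under Ryabko's assumptions no lengths need be excluded. If all lengths count and the compressors are black boxes, the least worst-case excess rate of a deterministic code is exactly $2^{-\lceil\delta\rceil}\log|A|$ bits per letter. We also find the exact value for randomized codes. The constructions apply to the choice of a predictor as well.
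\end{abstract}

\section{Introduction and preliminaries}

\subsection{General description of the problem and results}
One can always find the best of several compressors for a file by running all of them, but this multiplies the encoding time by their number. Ryabko \cite{R18} (see also \cite{R19}) proposed to make the choice a part of the code and to limit the total time to $(1+\delta)T$, where $T$ is the time reserved for one compression. He called such a code time-universal if it attains the asymptotic rate of the best compressor. Automatic choice among real compressors was later used for forecasting in \cite{CR}.

The main theorem of \cite{R18} says that a time-universal code is obtained by comparing the compressors on growing initial parts of the file. It rests on two assumptions. The first is that the rate of every compressor on the given sequence has a limit. The second, which is used in the proof although the statement allows an infinite list, is that the family is finite.

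We use neither assumption. The target is $\lambda$, the infimum over the family of the upper limits of the rates. This is how Ziv and Lempel \cite{ZL} measure the compressibility of an individual sequence, and it is the target of \cite{R18} when the limits exist. Put $L=\log|A|$ and $k=\lceil\delta\rceil$; logarithms are binary. The results are as follows.

First, for every $\delta>0$ one deterministic code attains $\lambda$ for all countable families and all sequences, outside a set $B$ of file lengths. The sum of $1/n$ over $n\in B$, $n\le N$, is bounded by a prescribed function of $N$ which may grow very slowly. Under the assumptions of \cite{R18} the same code attains $\lambda$ along all lengths (Theorem 1). The exceptions can also be moved from the length of the codeword to the running time (Claim 2).

Second, we find the least excess over $\lambda$ that can be guaranteed along all lengths when the compressors are black boxes. It is $L/2^k$ for deterministic codes. It is $L/(2^k-1)$ for deterministic codes that also attain $\lambda$ outside a set of logarithmic density zero, and the code of Theorem 1 has this excess. We find both values for randomized codes too (Theorem 2). The lower bounds hold as soon as either of the two assumptions is dropped. In particular, the theorem of \cite{R18} does not extend verbatim to infinite families.

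Third, in the same model the exceptional set cannot always be made to have a finite sum of reciprocals, or even natural density zero (Theorem 3).

To our knowledge these results are new. Related work treats other settings. Twice-universal coding \cite{R84} competes with a countable family, but evaluates a growing number of its members on the whole file. Agarwal, Bartlett and Duchi \cite{ABD} study statistical model selection under a computational budget. Raskhodnikova, Ron, Rubinfeld and Smith \cite{RRRS} estimate the output length of two particular compressors in sublinear time.

\subsection{Over-fitting without convergence}
A compressor may be good on every tested prefix and bad on the whole file. In a finite family with convergent rates this effect dies out. Otherwise it may recur for ever, because a rate oscillates or because new compressors keep entering the comparison.

We use two remedies. One is to test on the lengths $\lfloor n/2^j\rfloor$. A misleading result at one length is then seen at all its distant descendants in a binary tree of lengths, and so such results are rare. Arguments over many scales occur in selective prediction \cite{Dr}, and splitting a delay into residue classes occurs in \cite{WO}.

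The other remedy is to keep a separate candidate for each target rate, and to spend the $k$ complete passes on a binary search over the targets. Candidates are chosen by a form of Gold's identification by enumeration \cite{Gold}. To show that nothing better is possible we nest several locking sequences, a notion due to L.~Blum and M.~Blum \cite{BB}. This reduces the problem to a game of placing thresholds on an interval. With one random threshold it is the pricing problem of Bergemann and Schlag \cite{BS}, whose value is $1/e$.

\section{The problem and the main notations}
Let $x=x_1x_2\ldots$ be a sequence over a finite alphabet $A$, $|A|\ge2$, and write $x^n=x_1\ldots x_n$. Let $F=\{\varphi_1,\varphi_2,\ldots\}$ be a finite or countable family of compressors, each of which is a prefix code on every $A^n$. For finite $F$, indices always range over its members only. As in \cite{R18}, every compressor spends at most $v$ time units per letter, and $T=vn$. We assume that
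\begin{equation}\label{norm}
|\varphi_i(w)|\le L|w|+2 .
\end{equation}
This is a normalization: at the cost of one flag bit, a word can be stored uncompressed whenever that is shorter. Define
\begin{equation}\label{rho}
\rho_i(s)=\min\{L,\,|\varphi_i(x^s)|/s\},\quad
\lambda=\inf_i\limsup_{s\to\infty}\rho_i(s).
\end{equation}
By (\ref{norm}), truncation at $L$ changes a rate by at most $2/s$. The index $i$ is written as a word $\langle i\rangle$ of a prefix code, of length $\lceil\log(i(i+1))\rceil$.

\begin{definition}
A \emph{time-adaptive code} with extra time $\delta>0$ is a deterministic or randomized algorithm $\Phi$ of the following kind. It is given $x^n$ and the cardinality of $F$. It learns about $F$ through adaptively chosen calls $\varphi_i(w)$ on nonempty words. A call is charged $v|w|$, and the total charge never exceeds $(1+\delta)T$. The output is
\[
\Phi(x^n)=\langle i\rangle\,\varphi_i(x^n)
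\]
for some $i$ such that the call $\varphi_i(x^n)$ was made.

The \emph{excess} of $\Phi$ is
\[
\Gamma(\Phi)=\sup_{F,x}\Big(\limsup_{n\to\infty}\E|\Phi(x^n)|/n-\lambda\Big),
\]
where the expectation is over the random choices of $\Phi$, if any.

A set $B\subset\N$ is \emph{thin} if it has logarithmic density zero, that is, $\sum_{n\in B,\,n\le N}1/n=o(\log N)$. The code is \emph{almost time-universal} if for all $F$ and $x$ there is a thin set $B$ such that
\begin{equation}\label{almost}
\limsup_{n\to\infty,\ n\notin B}\E|\Phi(x^n)|/n\le\lambda .
\end{equation}
\end{definition}

\textbf{Comment 1.} Following \cite{R18}, we count only the time spent in the compressors. We ask for an inequality in (\ref{almost}) because a code that changes its compressor with $n$ can sometimes do better than $\lambda$.

Throughout, $m(n)$ is a fixed computable, nondecreasing, unbounded integer function with $1\le m(n)\le n$ and $m(n)=O(\log\log n)$. Subject to this, it may grow as slowly as we wish. We write $m$ for $m(n)$.

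\section{One pass over the file}
The simplest form of the method is the following.

\textbf{Step 1} Calculate $\rho_i(s)$ for all $i\le m$ and all $s$ in
\[
D(n)=\{1,\ldots,m\}\cup\{\lfloor n/2^j\rfloor:\ m\le j\le\log n\}.
\]

\textbf{Step 2} Calculate
\begin{align*}
\sigma_i(n)&=\max\{\rho_i(s):\ s\in D(n),\ s\ge m\},\\
\sigma(n)&=\min_{i\le m}\sigma_i(n).
\end{align*}

\textbf{Step 3} Output $\langle c\rangle\varphi_c(x^n)$, where $\sigma_c(n)=\sigma(n)$.

Step 1 takes time at most
\begin{equation}\label{trial}
v\,(m^3+m2^{1-m}n)=o(T).
\end{equation}
The amount by which the tests may underestimate a rate is
\[
\Delta(n)=\max_{i\le m}\,\big(\rho_i(n)-\sigma_i(n)\big).
\]
We define the exceptional set by
\begin{equation}\label{B}
B=\{n:\ \Delta(n)>L/m(n)\}.
\end{equation}

\textbf{Claim 1.} For all $F$ and $x$ we have $\limsup_n\sigma(n)\le\lambda$ and
\begin{equation}\label{thin}
\sum_{n\in B,\ n\le N}\frac1n\le m(N)^4\qquad\text{for every }N.
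\end{equation}

Since $\rho_c(n)\le\sigma(n)+\Delta(n)$, the method satisfies (\ref{almost}) in time $(1+o(1))T$.

The encoder sees in Step 3 whether it has been misled. If it may occasionally exceed the time limit, it can correct the mistake.

\textbf{Claim 2.} Modify Step 3 as follows: if $\rho_c(n)>\sigma(n)+L/m$, run the rest of $\varphi_1,\ldots,\varphi_m$ on $x^n$ and use the best of them all. Then for all $F$ and $x$ the upper limit of the rate, along all $n$, is at most $\lambda$. The time is at most $(1+o(1))T$ for $n\notin B$ and at most $(m(n)+o(1))T$ for $n\in B$.

Both claims are proved in Appendix 1.

\section{General method}
We return to the strict limit $(1+\delta)T$. It leaves room for Step 1 and for $k=\lceil\delta\rceil$ complete passes, which we use to control the loss on $B$. Fix a list $\Theta$ of thresholds
\[
0\le\theta_1\le\ldots\le\theta_{2^k-1}\le\theta_{2^k}=L .
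\]
The code $\Phi_\Theta$ begins with Steps 1 and 2 above and continues as follows.

\textbf{Step 3} For a threshold $\theta$ and $i\le m$, let $e_i(\theta)$ be the largest $s\in D(n)$ with $\rho_i(s)>\theta$, or $0$ if there is none. Let $c(\theta)$ minimize $i+e_i(\theta)$ among the indices $i\le m$ such that
\begin{equation}\label{adm}
\sigma_i(n)\le\max\{\theta,\sigma(n)\}.
\end{equation}
Such indices exist, and ties go to the smaller index.

\textbf{Step 4} Put $a=0$ and $b=2^k$. Repeat the following $k$ times. Put $j=(a+b)/2$ and run $\varphi_{c(\theta_j)}$ on $x^n$. If $\rho_{c(\theta_j)}(n)\le\theta_j$, say that test $j$ succeeds and put $b=j$. Otherwise put $a=j$.

\textbf{Step 5} Output the shortest codeword obtained in Step 4, preceded by the index of its compressor.

Since $k<1+\delta$, the sum of $kT$ and the bound (\ref{trial}) exceeds $(1+\delta)T$ for only finitely many $n$. For those $n$ the code just uses $\varphi_1$. Thus $\Phi_\Theta$ is time-adaptive with extra time $\delta$.

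\begin{theorem}
Let $\delta>0$, $k=\lceil\delta\rceil$, and let $\Phi=\Phi_\Theta$ with $\theta_j=(j-1)L/(2^k-1)$. For every finite or countable family $F$ as in Section II and every sequence $x$, the following properties hold.

i) With the set $B$ of (\ref{B}), which satisfies (\ref{thin}),
\[
\limsup_{n\to\infty,\ n\notin B}|\Phi(x^n)|/n\le\lambda .
\]
In particular, $\Phi$ is almost time-universal.

ii) If the rates $\rho_i(s)$ converge uniformly in $i$ as $s\to\infty$, then
\[
\lim_{n\to\infty}|\Phi(x^n)|/n=\lambda .
\]
This applies whenever $F$ is finite and the limits exist.

iii) In all cases,
\[
\limsup_{n\to\infty}|\Phi(x^n)|/n\le\lambda+\frac{L}{2^k-1}.
\]
\end{theorem}
The proof is in Appendix 1. Property ii) contains the time-universality proved in \cite[Theorem 1]{R18}. Property iii) says nothing for $\delta\le1$, but the next section shows that for every $\delta$ it is the best bound compatible with i).

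\textbf{Comment 2.} The constructions use only the lengths of codewords. For predictors $\pi_i$, replace $|\varphi_i(w)|$ by $-\log\pi_i(w)$, and obtain (\ref{norm}) by mixing each $\pi_i$ with the uniform measure in equal proportions. Claims 1 and 2, Theorem 1 and the upper bounds of Theorem 2 then hold for the off-line choice of a predictor considered in \cite{R18}, with the same proofs.

\section{The least excess for a given time}
Let $U(y)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $y\ge0$, and put $U(y)=0$ for $y<0$. This is the renewal function of the uniform distribution. It satisfies
\begin{equation}\label{U}
U(y)=1+\int_{y-1}^{y}U(w)\,dw,\qquad y\ge0 .
\end{equation}
In particular, $U(0)=1$, $U(1)=e$ and $U(2)=e^2-e$. As $y\to\infty$, $U(y)=2y+2/3+o(1)$ \cite[Ch.~XI]{Fe}.

Denote by $\mathcal C_1$ the class of countably infinite families in which every $\rho_i(s)$ has a limit, and by $\mathcal C_2$ the class of finite families. Each class keeps one of the two assumptions of \cite{R18}.

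\begin{theorem}
Let $\delta>0$ and $k=\lceil\delta\rceil$. The minimum of $\Gamma(\Phi)$ over the time-adaptive codes of Definition 1 with extra time $\delta$ is given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & all codes & almost time-universal\\ \hline
deterministic & $L/2^k$ & $L/(2^k-1)$\\
randomized & $L/U(2^k-1)$ & $L/U(2^k-2)$
\end{tabular}
\end{center}
The lower bounds remain valid if, in the definition of $\Gamma$, the sequence $x$ is fixed arbitrarily and $F$ ranges over $\mathcal C_1$ only, or over $\mathcal C_2$ only.
\end{theorem}

For example, for $0<\delta\le1$ the least excess is $L/2$ without randomization and $L/e$ with it. Each further complete pass halves the deterministic value, and for large $\delta$ randomization is worth about one more pass. No constant $\delta$ gives excess zero. By Claim 2, a slowly growing number of passes does.

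The last theorem shows that the right-hand side of (\ref{thin}) cannot be replaced by a constant, even one depending on $F$ and $x$.

\begin{theorem}
Let $\Phi$ be a time-adaptive code, possibly randomized, with any extra time $\delta$. For every $x$, each of the classes $\mathcal C_1$ and $\mathcal C_2$ contains a family for which (\ref{almost}) fails for every set $B$ of natural density zero. In particular, it fails whenever $\sum_{n\in B}1/n<\infty$.
\end{theorem}
Both theorems are proved in Appendix 1, with the help of a lemma on thresholds from Appendix 2.

\section{Conclusion}
Finiteness of the family and convergence of the rates are not needed for time-universality outside a thin set of lengths. If every length counts, dropping either assumption has a positive cost, and Theorem 2 gives it for every $\delta$.

The lower bounds concern codes which, like those of \cite{R18}, treat the compressors as black boxes and encode the whole file by one of them. The families used to prove them are artificial. We make no such claim for codes that inspect the programs of the compressors or change the compressor inside the file. The exact cost in those models, and in step-by-step prediction, is not determined here.

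\section{Appendix 1: Proofs}

\textit{Proof of Claim 1.}
For fixed $i$ and large $n$,
\[
\sigma(n)\le\sigma_i(n)\le\sup_{s\ge m(n)}\rho_i(s).
\]
Taking the upper limit and then the infimum over $i$ gives the first assertion.

For integers $1\le i\le d$ let
\[
B_{d,i}=\{n:\ m(n)=d,\ \rho_i(n)>\sigma_i(n)+L/d\}.
\]
Arrange the positive integers in a binary tree with root $1$, in which the parent of $n>1$ is $\lfloor n/2\rfloor$. Suppose that $n,n'\in B_{d,i}$ and that $n$ is an ancestor of $n'$ at distance at least $d$. Then $n\in D(n')$ and $n\ge m(n)=d$, so
\[
\rho_i(n')>\sigma_i(n')+L/d\ge\rho_i(n)+L/d .
\]
All rates lie in $[0,L]$. Hence a path from the root contains at most $d$ members of $B_{d,i}$ whose depths have a given residue modulo $d$, and at most $d^2$ members in all.

A uniformly random infinite path from the root passes through $n$ with probability $2^{-\lfloor\log n\rfloor}\ge1/n$. Taking the expected number of members on this path gives $\sum_{n\in B_{d,i}}1/n\le d^2$. The sets $B_{d,i}$ with $i\le d\le m(N)$ cover $B\cap[1,N]$, and (\ref{thin}) follows. \hfill$\square$

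\medskip
\textit{Proof of Claim 2.}
The additional runs take place only for $n\in B$, which gives the time bounds. The truncated rate of the chosen compressor is at most $\sigma(n)+L/m$ without these runs, and equals $\min_{i\le m}\rho_i(n)$ with them. Both expressions have upper limit at most $\lambda$. The index and the truncation add $o(n)$ bits. \hfill$\square$

\medskip
Let $R_n=\rho_i(n)$, where $i$ is the index output by $\Phi_\Theta$. Since $i\le m$, we have
\begin{equation}\label{Rn}
|\Phi_\Theta(x^n)|/n=R_n+o(1)
\end{equation}
uniformly in $\Theta$.

\begin{lemma}\label{search}
Let $q_\Theta(\lambda)=\min(\{\theta_j:\theta_j>\lambda\}\cup\{L\})$. For all $\Theta$, $F$ and $x$, and all sufficiently large $n$,
\begin{equation}\label{q}
R_n\le q_\Theta(\lambda).
\end{equation}
If $\theta_1=0$, then for all sufficiently large $n$ also
\begin{equation}\label{greedy}
R_n\le\max\{\lambda,\sigma(n)\}+\Delta(n).
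\end{equation}
\end{lemma}

\textit{Proof.}
Fix a threshold $\theta>\lambda$. We first show that $\rho_{c(\theta)}(n)\le\theta$ for all large $n$. Choose $i_0$ and $s_0$ such that $\rho_{i_0}(s)\le\theta$ for all $s>s_0$, and put $H=i_0+s_0$. When $m>H$, the index $i_0$ satisfies (\ref{adm}) and $i_0+e_{i_0}(\theta)\le H$. Therefore
\[
c(\theta)\le H,\qquad e_{c(\theta)}(\theta)\le H .
\]
For each $i\le H$ such that $\rho_i(s)>\theta$ for some $s>H$, fix one such $s$. Once $m$ exceeds these finitely many numbers, they all belong to $D(n)$. Each such $i$ then has $e_i(\theta)>H$ and differs from $c(\theta)$. Consequently $\rho_{c(\theta)}(s)\le\theta$ for every $s>H$, including $s=n$.

Thus, for large $n$, every test $j$ with $\theta_j>\lambda$ succeeds if it is performed. At the end of Step 4 we have $b=a+1$. Either $a=0$, or test $a$ has failed and so $\theta_a\le\lambda$. In both cases $\theta_b\le q_\Theta(\lambda)$. Also, either $b=2^k$ or test $b$ has succeeded. In both cases $R_n\le\theta_b$. This proves (\ref{q}).

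Now let $\theta_1=0$ and put $j=\max\{a,1\}$. Test $j$ was performed, since $a=0$ implies $b=1<2^k$. Moreover $\theta_j\le\lambda$. For $c=c(\theta_j)$, condition (\ref{adm}) gives $\sigma_c(n)\le\max\{\lambda,\sigma(n)\}$. Since $R_n\le\rho_c(n)\le\sigma_c(n)+\Delta(n)$, we obtain (\ref{greedy}). \hfill$\square$

\medskip
\textit{Proof of Theorem 1.}
Property i) follows from (\ref{Rn}), (\ref{greedy}) and Claim 1, because $\Delta(n)\le L/m(n)$ outside $B$ and $m(N)^4=o(\log N)$.

For ii), let $\lambda_i=\lim_s\rho_i(s)$ and
\[
\epsilon_n=\sup_i\,\sup_{s\ge m(n)}|\rho_i(s)-\lambda_i| .
\]
By assumption $\epsilon_n\to0$. We have $\Delta(n)\le2\epsilon_n$ and $R_n\ge\lambda-\epsilon_n$. Together with (\ref{greedy}) and Claim 1, this gives $R_n\to\lambda$.

Property iii) follows from (\ref{q}), since consecutive thresholds differ by $L/(2^k-1)$. \hfill$\square$

\medskip
We turn to the lower bounds. Fix $x$. A \emph{profile} is a function $f:\N\to[0,L]$. The compressor with profile $f$ encodes $x^s$ by a one followed by $\lceil sf(s)\rceil$ zeros. It encodes every other word of length $s$ by a zero followed by the $\lceil sL\rceil$-bit number of that word. It satisfies (\ref{norm}), and its rate satisfies
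\[
f(s)\le\rho(s)\le f(s)+2/s .
\]
Its answers on words of length $s$ depend on $f$ only through $f(s)$.

To cover Theorem 3 as well, we slightly widen the class of algorithms. A \emph{selector} with extra time $\delta$ is given $n$ and the cardinality of $F$. It makes calls on nonempty words of total length at most $(1+\delta)n$, possibly at random. It returns a number $R_n=\rho_i(s)$, where $s\ge n$ and the call $\varphi_i(x^s)$ was made. A time-adaptive code gives a selector with $s=n$ and $R_n\le|\Phi(x^n)|/n$.

\begin{lemma}\label{reduce}
Let $\mathcal C$ be $\mathcal C_1$ or $\mathcal C_2$. Suppose that a selector with extra time $\delta$ satisfies
\begin{equation}\label{gamma}
\limsup_{n\to\infty}\E R_n\le\lambda+\gamma\quad\text{for all }F\in\mathcal C .
\end{equation}
Let $k=\lceil\delta\rceil$, $\epsilon>0$ and $L=\ell_1>\ell_2>\ldots>\ell_r=0$. Then there are functions $Y_1,\ldots,Y_r$ of the random choices of the selector such that:

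a) $\ell_j\le Y_j\le L$ and $\E Y_j\le\ell_j+\gamma+\epsilon$ for all $j$;

b) with probability at least $1-\epsilon$, the set $\{Y_1,\ldots,Y_r\}$ has at most $2^k$ elements;

c) if the selector comes from an almost time-universal code, then $\E Y_r\le\epsilon$.
\end{lemma}

\textit{Proof.}
\emph{The first call.} Take an integer $p\ge1/\epsilon$. All our families will have the index set $\N$ if $\mathcal C=\mathcal C_1$, and $\{1,\ldots,pr\}$ if $\mathcal C=\mathcal C_2$. The first call is then independent of the family. For each $n$, some residue class of indices modulo $p$ receives this call with probability at most $\epsilon$. A finite union of thin sets is thin. Hence one residue class $I$ has this property for all $n$ in a set $\mathcal N$ which is not thin.

All compressors outside $I$ get the constant profile $L$. Denote those in $I$ by $\psi_1,\psi_2,\ldots$; there are infinitely many in the first case and $r$ in the second.

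\emph{Locking.} We shall describe families $F(z)$ by infinite sequences $z$ of symbols, so that the answer to any given call depends on at most one fixed coordinate of $z$. Give the symbols the discrete topology and the sequences the product topology. For fixed $n$ and fixed random choices, a run makes finitely many calls, so its result is locally constant in $z$. By dominated convergence, $\E R_n(F(z))$ is continuous in $z$.

Let $u$ be a finite word and $S$ a nonempty, at most countable set of symbols. Write $uS^{\N}$ for the set of sequences consisting of $u$ followed by symbols of $S$. Suppose that every $z\in uS^{\N}$ gives a family in $\mathcal C$ with $\lambda\le\ell$. By (\ref{gamma}), the completely metrizable space $uS^{\N}$ is the union over $t$ of the closed sets
\[
\{z:\ \E R_n(F(z))\le\ell+\gamma+\epsilon\text{ for all }n\ge t\}.
\]
By the Baire category theorem, one of them has an interior point. So there are $t$ and an extension $u'$ of $u$ by finitely many symbols of $S$ such that
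\begin{equation}\label{lock}
\E R_n(F(z))\le\ell+\gamma+\epsilon\quad(n\ge t,\ z\in u'S^{\N}).
\end{equation}
Call $u'$ a \emph{lock} for $(u,S,\ell)$. In both constructions below, $u_0$ is the empty word.

\emph{The class $\mathcal C_1$.} A symbol is a pair $(\ell_h,d)$ with $d\in\N\cup\{\infty\}$. It denotes the profile equal to $\ell_h$ for $s<d$ and to $L$ for $s\ge d$. The coordinate $z_i$ is the profile of $\psi_i$. All rates converge, so $F(z)\in\mathcal C_1$.

Let $S_j$ consist of all symbols with $d<\infty$ and of the symbols $(\ell_h,\infty)$ with $h\le j$. For $j=1,\ldots,r$, append $(\ell_j,\infty)$ to $u_{j-1}$, and let $u_j$ be a lock for the resulting word, $S_j$ and $\ell_j$. Since the sets $S_j$ increase, $u_j$ is a word over $S_j$.

Let $z^*$ be $u_r$ followed by infinitely many symbols $(L,\infty)$. Let $n$ exceed every finite $d$ in $u_r$. Obtain $z^{(j)}$ from $z^*$ by replacing each $(\ell_h,\infty)$ with $h>j$ by $(\ell_h,n)$. This leaves the prefix $u_j$ unchanged, and $z^{(j)}\in u_jS_j^{\N}$.

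\emph{The class $\mathcal C_2$.} The symbols are $1,\ldots,r$. The profile of $\psi_i$ at length $s$ is $\ell_i$ if $i\le z_s$, and $L$ otherwise. Let $S_j=\{j,\ldots,r\}$. If all but finitely many coordinates of $z$ lie in $S_j$, then the rate of $\psi_j$ tends to $\ell_j$, so $\lambda\le\ell_j$. For $j=1,\ldots,r$, let $u_j$ be a lock for $(u_{j-1},S_j,\ell_j)$.

Let $z^*$ be $u_r$ followed by infinitely many symbols $r$. For $n>|u_r|$, obtain $z^{(j)}$ from $z^*$ by setting all coordinates with $s\ge n$ equal to $j$. Since the sets $S_j$ decrease, again $z^{(j)}\in u_jS_j^{\N}$.

\emph{Counting the results.} In both cases put $F^*=F(z^*)$ and $F_j=F(z^{(j)})$. The family $F_r=F^*$ does not depend on $n$ and has $\lambda=0$. Every profile in $F_j$ is at least $\ell_j$ at all lengths $s\ge n$. Each compressor has at most two variants among $F_1,\ldots,F_r$: the one in $F^*$, and the one obtained from it by changing the profile to $L$ at all $s\ge n$.

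Take $n\in\mathcal N$ so large that the constructions apply and (\ref{lock}) holds for all $r$ locks. Let $Y_j=R_n(F_j)$, with the same random choices for all $j$. Then a) holds.

For an almost time-universal code, $\mathcal N$ contains infinitely many numbers outside the thin exceptional set of $F^*$. Taking $n$ to be a large one of these gives c).

For b), fix random choices for which the first call is outside $I$. The calls to $I$ then have total length strictly less than $(1+\delta)n$. So fewer than $1+\delta$, and hence at most $k$, compressors in $I$ receive a word of length at least $n$. Only such calls can have different answers in different $F_j$. When two answers differ, they determine which of its two variants the compressor has. The $r$ runs therefore form a tree with at most $k$ binary branchings on each path. It has at most $2^k$ leaves, and the leaf determines the result. \hfill$\square$

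\medskip
\textit{Proof of Theorem 2.}
Put $M=2^k-1$ for the first column of the table and $M=2^k-2$ for the second. We must obtain $L/(M+1)$ for deterministic codes and $L/U(M)$ for randomized ones.

\emph{Upper bounds.} For the first deterministic entry use (\ref{q}) with $\theta_j=jL/2^k$. The second is given by Theorem 1.

For the randomized entries take as thresholds the $M+1$ points of the random set $Q_Z$ of Appendix 2. For the second column add the threshold $0$. The rates are bounded, so (\ref{Rn}), (\ref{q}), Fatou's lemma and Lemma \ref{game}\,b) give
\[
\limsup_n\E|\Phi_\Theta(x^n)|/n\le\E q_\Theta(\lambda)\le\lambda+L/U(M).
\]
The set $B$ in (\ref{B}) does not depend on $\Theta$. When $\theta_1=0$, Fatou's lemma along $n\notin B$, together with (\ref{greedy}) and Claim 1, shows that the code is almost time-universal.

\emph{Lower bounds.} Suppose that (\ref{gamma}) holds. For the first column the selector may be arbitrary; for the second it comes from an almost time-universal code. Apply Lemma \ref{reduce} to $r\ge2$ equally spaced levels, with spacing $\eta=L/(r-1)$.

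Let $G$ be the event in b), intersected with $\{Y_r<\eta\}$ in the case of the second column. By b), c) and Markov's inequality, $G$ fails with probability at most $\epsilon+\epsilon/\eta$. Put $Q=\{Y_1,\ldots,Y_{r-1}\}$ on $G$, and $Q=\{L\}$ otherwise. Then $L=Y_1\in Q$ and $|Q|\le M+1$. For the second column this uses the fact that, on $G$, the value $Y_r<\eta$ differs from all the other $Y_j$.

Write $Q(\theta)=\min\{q\in Q:q\ge\theta\}$. For every $\theta\in[0,L]$ there is $j\le r-1$ with $\theta\le\ell_j\le\theta+\eta$, and $Q(\theta)\le Y_j$ on $G$. Hence a) gives
\begin{equation}\label{final}
\E Q(\theta)-\theta\le\gamma+\eta+\epsilon+L(\epsilon+\epsilon/\eta)
\end{equation}
for all $\theta\in[0,L]$.

If the selector is deterministic, so is $Q$, and by Lemma \ref{game}\,a) the right-hand side of (\ref{final}) is at least $L/(M+1)$. In general, integrating (\ref{final}) against the measure of Lemma \ref{game}\,c) shows that it is at least $L/U(M)$. Let $\epsilon\to0$ and then $r\to\infty$ to obtain the required bounds on $\gamma$. \hfill$\square$

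\medskip
\textit{Proof of Theorem 3.}
Suppose that for every family in the class, (\ref{almost}) holds with some $B$ of natural density zero. Given $n$, choose $s$ uniformly from $\{n,\ldots,2n\}$, run $\Phi$ on $x^s$, and return $\rho_i(s)$ for the index $i$ that it outputs. This is a selector with extra time $1+2\delta$. The probability that $s\in B$ tends to zero, so (\ref{gamma}) holds with $\gamma=0$. This contradicts the positive lower bound just proved for arbitrary selectors. Finally, a set with a finite sum of reciprocals has natural density zero by Kronecker's lemma. \hfill$\square$

\section{Appendix 2: The choice of thresholds}
Fix an integer $M\ge0$. A \emph{grid} is a set $Q\subset[0,L]$ with $L\in Q$ and $|Q|\le M+1$. As before, $Q(\theta)$ is its least point that is not below $\theta$. Put
\[
g=L/U(M),\qquad \tau(y)=L-g\,U(y)\quad(y\le M).
\]
The function $U$ is continuous and strictly increasing on $[0,\infty)$. Thus $\tau$ maps $[0,M]$ decreasingly onto $[0,L-g]$, and $\tau(y)=L$ for $y<0$. For $Z$ uniformly distributed on $(0,1)$ define
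\[
Q_Z=\{\tau(Z+j):\ 0\le j<M\}\cup\{L\}.
\]
For $M=1$, parts b) and c) below give the value $L/e$ known from \cite{BS}.

\begin{lemma}\label{game}
a) Every grid satisfies
\[
\sup_{\theta\in[0,L]}(Q(\theta)-\theta)\ge L/(M+1).
\]

b) For every $\theta\in[0,L]$,
\[
\E\min(\{q\in Q_Z:q>\theta\}\cup\{L\})\le\theta+g .
\]

c) There is a probability measure $\mu$ on $[0,L]$ such that $\int(Q(\theta)-\theta)\,\mu(d\theta)\ge g$ for every grid $Q$.
\end{lemma}

\textit{Proof.}
a) The grid cuts $[0,L]$ into at most $M+1$ intervals. Let $\theta$ approach the left end of a longest one from the right.

b) The assertion is clear for $\theta>L-g$. Otherwise $\theta=\tau(y)$ with $y\in[0,M]$. The minimum equals $\tau(W)$, where $W$ is the largest point of $Z+\mathbb Z$ strictly below $y$. This point is uniformly distributed on $(y-1,y)$. By (\ref{U}), $\E U(W)=U(y)-1$, so $\E\tau(W)=\theta+g$. Since $\theta\notin Q_Z$ almost surely, we have also shown that
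\begin{equation}\label{equal}
\E Q_Z(\theta)=\theta+g\qquad(0\le\theta\le L-g).
\end{equation}

c) For $M=0$ take the unit mass at $0$. Let $M\ge1$ and put $h(y)=U(y)-U(y-1)$. Let $\alpha$ be the measure on $[0,M]$ with $\alpha([0,y])=U(y)$. By (\ref{U}), it consists of a unit atom at $0$ and the density $h$. Let $\beta$ be its image under $y\mapsto M-y$. Define $\mu$ as the distribution of $\tau(y)$ when $y$ has distribution $\beta/U(M)$. We show that every $Q_Z$ minimizes $\int Q(\theta)\,\mu(d\theta)$ among all grids.

The measure $\mu$ is carried by $[0,L-g]$. The integral therefore does not increase if points of $Q$ in $(L-g,L)$ are moved to $L-g$, or if points are added. So it suffices to consider
\[
Q=\{\tau(z_1),\ldots,\tau(z_M),L\},\qquad z_j\in[0,M],
\]
with repetitions allowed. For $y\in[0,M]$,
\[
L-Q(\tau(y))=g\,\alpha\{w:\ w\le z_j\le y\text{ for some }j\}.
\]
Thus we have to maximize the $(\alpha\times\beta)$-measure $V$ of the pairs $w\le y$ for which $[w,y]$ contains some $z_j$. Define
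\[
\kappa(z)=(\alpha\times\beta)\{(w,y):\ w\le z\le y<w+1\}.
\]
Separating long intervals from short ones, we get
\begin{equation}\label{cover}
V\le(\alpha\times\beta)\{y-w\ge1\}+\sum_{j=1}^M\kappa(z_j).
\end{equation}
For $z_j=Z+j-1$ this is an equality. Indeed, a closed subinterval of $[0,M]$ of length at least $1$ contains one of these points, and a shorter one contains at most one.

The function $\kappa$ is constant on $[0,M]$. To see this, let $0\le z<z'\le M$. Then
\begin{align*}
\kappa(z')-\kappa(z)={}&\int_{(z,z']}\beta([w,w+1))\,\alpha(dw)\\
&-\int_{[z,z')}\alpha((y-1,y])\,\beta(dy).
\end{align*}
The integrands are $h(M-w)$ and $h(y)$. The first range excludes the atom of $\alpha$ at $0$, and the second excludes the atom of $\beta$ at $M$. Both integrals therefore equal $\int_z^{z'}h(t)h(M-t)\,dt$.

It follows that the right-hand side of (\ref{cover}) is the same for all choices of the $z_j$, and that every $Q_Z$ is a minimizer. Averaging over $Z$ and using (\ref{equal}), we find that the minimum of $\int(Q(\theta)-\theta)\,\mu(d\theta)$ is $g$. \hfill$\square$

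\end{document}
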